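# A short proof of the relaxation theorem for control problems completed by Gamma-convergence

Claude

*Autonomous unpublished manuscript*

**RÉSUMÉ.** — Nous donnons une preuve courte et autonome du théorème de relaxation de Belloni, Buttazzo et Freddi. Comme dans leur travail, les fonctionnelles d'état sont équi-coercives, chaque contrôle relaxé détermine exactement un état, et le coût est équicontinu par rapport à l'état. La preuve consiste à éliminer l'état et à calculer l'enveloppe semi-continue inférieure à partir de sa définition.

**ABSTRACT.** — We give a short, self-contained proof of the relaxation theorem of Belloni, Buttazzo and Freddi for the problems

$$\min\{J(u,y) : y\in\operatorname{argmin}G(u,\cdot)\}.$$

As in their work, the state functionals are equi-coercive, each relaxed control determines exactly one state, and the cost is equicontinuous in the state. The proof eliminates the state and computes the lower semicontinuous envelope from its definition. On the way it gives a relaxation formula that needs no assumption on the cost.

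## 1. Introduction and preliminaries

Let $U$ be a nonempty set of *controls* and $Y$ a metric space of *states*. Given a *cost functional* $J$ and a *state functional* $G$, both from $U\times Y$ into $]-\infty,+\infty]$, we study the problem

$$\min\{J(u,y) : u\in U,\ y\in\operatorname{argmin}G(u,\cdot)\}. \tag{1.1}$$

It may have no solution. Belloni, Buttazzo and Freddi [1] proposed to complete $U$ with respect to the Γ-convergence of the functionals $G(u,\cdot)$; see also Bucur and Buttazzo [3, Chapter 3]. Their main result [1, Theorem 2.6] says that the cost and the constraint can then be relaxed separately, under the assumptions of coerciveness, uniqueness and equicontinuity recalled in Section 2.

The proof in [1] consists of two inequalities. The first rests on a lower semicontinuity theorem for the constrained functional [1, Theorem 2.1]. For the second, an optimal sequence for the relaxed cost is selected and then corrected so as to satisfy the constraint. Both halves invoke the theorem on convergence of minimizers, which is quoted from the literature. Davoli, Ferreira, Kreisbeck and Schönberger [6, Theorem 2.5] follow a similar scheme for a related bilevel problem with quadratic cost.

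Here we compute the envelope directly. As the control tends to a limit, the requirement that its state lie in a small neighbourhood of a given point is either eventually true or eventually false, so it drops out of the definition of the envelope. We need neither a semicontinuity theorem nor an optimal sequence, and the proof quotes no result on Γ-convergence.

The simplification lies in this route; the ingredients are known. The convergence of minimizers, which we prove in the form needed by the usual argument, goes back to De Giorgi and Franzoni [7] (see Dal Maso [5, Corollary 7.24], and compare Berge's maximum theorem [2]). The use of equicontinuity to exchange two nearby states comes from [1]. Eliminating the state is a standard device, used also in [6]. The general principle of passing to the limit separately in the cost and in the constraint is due to Buttazzo and Dal Maso [4].

We now fix the terminology. A function $\Psi:Y\to\,]-\infty,+\infty]$ is *coercive* if each set $\{\Psi\le t\}$, $t\in\mathbb R$, lies in a compact set. As in [1], $\operatorname{argmin}g$ is the set of minimum points of $g$ at which $g$ is finite. A sequence $(g_h)$ Γ-*converges* to $g$ if, for every $y\in Y$,

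$$\begin{cases}\text{i) } g(y)\le\liminf_h g_h(y_h) & \text{for every sequence } y_h\to y,\\ \text{ii) } g(y)\ge\limsup_h g_h(w_h) & \text{for some sequence } w_h\to y.\end{cases} \tag{1.2}$$

The lower semicontinuous envelope of a function $f$ is

$$\mathrm{sc}^-f(x)=\liminf_{x'\to x}f(x')=\sup_N\,\inf_N f, \tag{1.3}$$

where $N$ runs over the neighbourhoods of $x$. Neighbourhoods are never punctured, and $\inf\emptyset=+\infty$.

In [1] the space $Y$ is separable, and $u\mapsto G(u,\cdot)$ embeds $U$ in the class $S_\Psi(Y)$ of lower semicontinuous functions above a fixed lower semicontinuous coercive function $\Psi$. This class carries a compact metric whose convergent sequences are exactly the Γ-convergent ones (see [5, Theorem 10.22]). The completion $\widehat U$ is thus the closure of $U$ in $S_\Psi(Y)$, and $\widehat G(\widehat u,\cdot)$ is the function that $\widehat u$ represents. We recall this construction only to identify the statement of [1]; the proof does not depend on it.

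## 2. Relaxation and existence of optimal pairs

Let $\widehat U$ be a metric space in which $U$ is dense, and let $\widehat G:\widehat U\times Y\to\,]-\infty,+\infty]$ extend $G$. The letters $u,u_h$ always denote elements of $U$. We consider the following conditions.

**(2.1)** If $u_h\to\widehat u$ in $\widehat U$, then $G(u_h,\cdot)$ Γ-converges to $\widehat G(\widehat u,\cdot)$.

**(2.2)** There is a coercive function $\Psi$ such that $G(u,\cdot)\ge\Psi$ for all $u\in U$.

**(2.3)** For every $\widehat u\in\widehat U$ the set $\operatorname{argmin}\widehat G(\widehat u,\cdot)$ consists of exactly one point, denoted by $S(\widehat u)$.

**(2.4)** There are $\Phi:U\to\mathbb R$, bounded on bounded sets, and $\omega:Y\times Y\to\mathbb R$, with $\lim_{z\to y}\omega(y,z)=0$ for each $y$, such that

$$|J(u,y)-J(u,z)|\le\Phi(u)\,\omega(y,z)\qquad\text{for all } u\in U,\ y,z\in Y.$$

In (2.4) we may take $\omega(y,y)=0$, and two values equal to $+\infty$ are understood to differ by $0$.

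For the completion described in Section 1, conditions (2.1) and (2.2) hold by construction, while (2.3) and (2.4) are the assumptions (2.10) and (2.11) of [1].

Let $J_\infty$ be the extension of $J$ by $+\infty$ to $\widehat U\times Y$, and let $\widehat J=\mathrm{sc}^-J_\infty$. Set

$$F_\infty(\widehat u,y)=\begin{cases}J_\infty(\widehat u,y)&\text{if } y=S(\widehat u)\\+\infty&\text{otherwise,}\end{cases}\qquad \widehat F(\widehat u,y)=\begin{cases}\widehat J(\widehat u,y)&\text{if } y=S(\widehat u)\\+\infty&\text{otherwise.}\end{cases}$$

The functional $F_\infty$ represents problem (1.1), and $\widehat F$ represents the problem

$$\min\{\widehat J(\widehat u,y):\widehat u\in\widehat U,\ y\in\operatorname{argmin}\widehat G(\widehat u,\cdot)\}. \tag{2.5}$$

The last assertion of the following theorem contains [1, Theorem 2.6].

**THEOREM 2.1.** — *Assume (2.1), (2.2) and (2.3). Then, for every cost $J$,*

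$$\mathrm{sc}^-F_\infty(\widehat u,y)=\begin{cases}\displaystyle\liminf_{u\to\widehat u}J\big(u,S(u)\big)&\text{if } y=S(\widehat u)\\+\infty&\text{otherwise.}\end{cases} \tag{2.6}$$

*If (2.4) also holds, then $\mathrm{sc}^-F_\infty=\widehat F$.*

*Proof.* — Fix $\widehat u$ and write $\widehat y=S(\widehat u)$. We first show that

$$S(u)\to\widehat y\quad\text{as } u\to\widehat u. \tag{2.7}$$

If not, there is a sequence $u_h\to\widehat u$ whose states $y_h=S(u_h)$ stay outside a neighbourhood of $\widehat y$. With $w_h\to\widehat y$ given by (1.2) ii), minimality yields

$$\limsup_h G(u_h,y_h)\le\limsup_h G(u_h,w_h)\le\widehat G(\widehat u,\widehat y)<+\infty.$$

By (2.2), a subsequence of $(y_h)$ converges to some $z\ne\widehat y$. Along it, (2.1) and (1.2) i) give $\widehat G(\widehat u,z)\le\widehat G(\widehat u,\widehat y)$, contradicting (2.3).

Now, by definition,

$$\mathrm{sc}^-F_\infty(\widehat u,y)=\sup_{V,W}\ \inf\big\{J\big(u,S(u)\big):u\in V\cap U,\ S(u)\in W\big\},$$

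where $V$ and $W$ are neighbourhoods of $\widehat u$ and $y$. The infimum increases as they shrink. Take $W$ small, and then $V$ small. By (2.7), the condition $S(u)\in W$ holds for every $u\in V\cap U$ if $y=\widehat y$, and for none if $y\ne\widehat y$. This is (2.6).

Finally, (2.4) and (2.7) give

$$\big|J\big(u,S(u)\big)-J(u,z)\big|\le\Phi(u)\big[\omega\big(\widehat y,S(u)\big)+\omega(\widehat y,z)\big]\to0\quad\text{as }(u,z)\to(\widehat u,\widehat y).$$

So $J(u,S(u))$ has the same lower limit as $J(u,z)$, namely $\widehat J(\widehat u,\widehat y)$, and the right-hand side of (2.6) is $\widehat F$. □

The consequences listed in [1, Proposition 2.8] can be read off from (2.6). They use the compactness of $\widehat U$, which holds for the completion of Section 1.

**COROLLARY 2.2.** — *Assume (2.1), …, (2.4), and let $\widehat U$ be compact. Let $m\in[-\infty,+\infty]$ be the infimum in (1.1). Then:*

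*i) the minimum in (2.5) is attained and equals $m$;*

*ii) every minimizing sequence for (1.1) has a subsequence converging in $\widehat U\times Y$ to a solution of (2.5);*

*iii) if $J$ is lower semicontinuous on $U\times Y$, every solution of (2.5) that lies in $U\times Y$ solves (1.1).*

*Proof.* — By Theorem 2.1,

$$\widehat J\big(\widehat u,S(\widehat u)\big)=\liminf_{u\to\widehat u}J\big(u,S(u)\big)\ge m\qquad\text{for every }\widehat u\in\widehat U.$$

Let $(u_h,S(u_h))$ be a minimizing sequence. By compactness and (2.7), a subsequence converges to a pair $(\widehat u,S(\widehat u))$. At this $\widehat u$ the lower limit above is at most $m$, which proves i) and ii). In case iii) we have $\widehat J=J$ on $U\times Y$, so the claim follows from i). □

## 3. Some examples

The first example shows that (2.7), the only point of the proof where Γ-convergence enters, is forced by the conclusion of the theorem. The other two concern the hypotheses; for the role of uniqueness, see [1, Example 2.9].

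*Example 3.1.* — Assume only (2.3), and suppose that (2.7) fails at $\widehat u$. Then $S(\widehat u)$ has an open neighbourhood $W$ such that $\widehat u$ lies in the closure of

$$E=\{u\in U:S(u)\notin W\}.$$

Let $J=0$ on $E\times Y$ and $J=1$ elsewhere. This cost does not depend on the state, so it satisfies (2.4). We have $\widehat F(\widehat u,S(\widehat u))=0$, whereas $F_\infty\ge1$ on the open set $\widehat U\times W$. Hence $\widehat F\ne\mathrm{sc}^-F_\infty$.

The last two paragraphs of the proof of Theorem 2.1 give the converse. Thus, under (2.3), the identity $\widehat F=\mathrm{sc}^-F_\infty$ holds for all costs satisfying (2.4) if and only if (2.7) holds at every point of $\widehat U$.

*Example 3.2.* — Condition (2.4) cannot be replaced by continuity of $J$ on $U\times Y$. Take $U=\,]0,1]$, $\widehat U=[0,1]$, $Y=\mathbb R$, and

$$\widehat G(\widehat u,y)=(y-\widehat u)^2,\qquad J(u,y)=\min\{1,|y|/u\}.$$

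Conditions (2.1), (2.2), (2.3) hold with $\Psi(y)=y^2/2-1$ and $S(\widehat u)=\widehat u$. Since $J(u,0)=0$, we get $\widehat F(0,0)=0$. Formula (2.6) still applies and gives $\mathrm{sc}^-F_\infty(0,0)=1$.

*Example 3.3.* — The uniqueness assumption must include existence, as it does in (2.3). Take $U=[0,+\infty[$, $\widehat U=[0,+\infty]$ with a metric inducing its usual topology, $Y=\mathbb R$, and

$$\widehat G(\widehat u,y)=y^2+\widehat u,\qquad J=0.$$

Conditions (2.1), (2.2), (2.4) hold, and each $u\in U$ has the single state $0$. However, $\operatorname{argmin}\widehat G(+\infty,\cdot)$ is empty. The pair $(+\infty,0)$ is therefore not admissible for (2.5), although it is a limit of admissible pairs of cost $0$.

## References

[1] BELLONI (M.), BUTTAZZO (G.) and FREDDI (L.). — *Completion by Gamma-convergence for optimal control problems*, Ann. Fac. Sci. Toulouse Math. (6) **2** (1993), pp. 149-162.

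[2] BERGE (C.). — *Espaces topologiques, fonctions multivoques*, Dunod, Paris (1959).

[3] BUCUR (D.) and BUTTAZZO (G.). — *Variational methods in shape optimization problems*, Progr. Nonlinear Differential Equations Appl. **65**, Birkhäuser, Boston (2005).

[4] BUTTAZZO (G.) and DAL MASO (G.). — *Γ-convergence and optimal control problems*, J. Optim. Theory Appl. **38** (1982), pp. 385-407.

[5] DAL MASO (G.). — *An introduction to Γ-convergence*, Birkhäuser, Boston (1993).

[6] DAVOLI (E.), FERREIRA (R.), KREISBECK (C.) and SCHÖNBERGER (H.). — *Structural changes in nonlocal denoising models arising through bi-level parameter learning*, arXiv:2209.06256 (2022).

[7] DE GIORGI (E.) and FRANZONI (T.). — *Su un tipo di convergenza variazionale*, Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur. (8) **58** (1975), pp. 842-850.
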